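# The sharp constant stepsize for the Polak–Ribière–Polyak method on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the constant stepsizes $\eta$ for which the Polak–Ribière–Polyak (PRP) conjugate gradient method, without restarts or safeguards, converges on all convex functions that are bounded below and have an $L$-Lipschitz gradient on $R^n$, $n\ge2$. They are exactly $0<\eta\le 1/L$. The upper end is four times the sharp bound $1/(4L)$ known for nonconvex functions. For $\eta\le1/L$, the gradient norms are square summable and the function values tend to the infimum. The rate is $O(1/k)$ if the initial level set is bounded, and linear if the function is strongly convex. For every $\eta>1/L$, we construct a $C^\infty$ strongly convex function on which the method diverges from an open set of starting points.

**Keywords:** unconstrained optimization; convex function; conjugate gradient method; constant stepsize; global convergence; counter-example

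**AMS Classifications:** 65K05; 90C25; 90C30

## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

for a differentiable function $f$ that satisfies, in the Euclidean norm,

$$\|\nabla f(x)-\nabla f(\tilde x)\|\le L\|x-\tilde x\|. \tag{2}$$

Write $g_k=\nabla f(x_k)$. With a constant stepsize $\eta>0$, the PRP method [9,10] is

$$x_{k+1}=x_k+\eta d_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{3}$$

$$\beta_{k+1}=\frac{g_{k+1}^\top(g_{k+1}-g_k)}{\|g_k\|^2}. \tag{4}$$

We ask which values of $\eta$ guarantee

$$\lim_{k\to\infty}\|g_k\|=0. \tag{5}$$

Powell [11] showed that the PRP method can fail on nonconvex functions even with exact line searches. Global convergence was recovered by Gilbert and Nocedal [4], who truncated $\beta_k$ at zero, and by Grippo and Lucidi [6], who designed a special line search. Sun and Zhang [12] replaced the line search by a stepsize formula that depends on $g_k$ and $d_k$. For strongly convex functions, Das Gupta et al. [3] obtained worst-case rates under exact line searches. Wang and Ye [14] studied constant stepsizes for the Fletcher–Reeves method.

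The closest earlier work is that of Dai [1], which strengthens a result of Dai and Yuan [2]. Dai proved (5) for $0<\eta\le1/(4L)$ whenever $f$ is bounded below and (2) holds near the initial level set. He also showed that $1/(4L)$ cannot be increased for this class. His counter-example, however, relies on a long concave stretch of $f$, and in his experiment on a convex quadratic the method succeeded with steps as large as $1.9/L$. The correct bound for convex functions is left undecided there.

We show that this bound is $1/L$. In Section 2, we assume that $f$ is convex and bounded below and that (2) holds on $R^n$. For every $\eta\in(0,1/L]$, we prove

$$\|d_k\|\le\sqrt2\,\|g_k\|,\qquad \sum_{k\ge1}\|g_k\|^2\le\frac{1602}{\eta}\bigl(f(x_1)-\inf f\bigr).$$

In Section 3, for every $\eta>1/L$ and $n\ge2$, we construct a smooth strongly convex function satisfying (2) for which $\|g_k\|\to\infty$. Section 4 contains some remarks.

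The proof in [1] rests on showing that every $d_k$ is downhill. We neither prove nor use this property, and work with a Lyapunov function instead. We retain two ideas from [1]: bounding $\|d_k\|/\|g_k\|$ by induction, which also appears in [3], and treating neighbouring iterations together. Combining convexity inequalities at several iterates is a standard device in the analysis of first-order methods [7,13].

## 2. Convergence of the PRP method with stepsizes up to $1/L$

**Assumption 2.1** *The function $f$ is convex, $f^*=\inf f>-\infty$, and (2) holds for all $x,\tilde x\in R^n$.*

Let $0<\eta\le1/L$. Applying (3)–(4) to $\eta f$ with unit stepsize produces the same points $x_k$, and the gradient of $\eta f$ is 1-Lipschitz. Until Theorem 2.8, we therefore take $\eta=L=1$. We set $\beta_1=0$. If some $g_k$ vanishes, then $d_k=0$; we keep the iterate fixed from then on and set all later $\beta_j$ to zero.

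We shall use the following inequalities, valid for all $x,\tilde x$ under Assumption 2.1 with $L=1$ [8, Theorem 2.1.5]:

$$\tfrac12\|\nabla f(x)-\nabla f(\tilde x)\|^2\le f(x)-f(\tilde x)-\nabla f(\tilde x)^\top(x-\tilde x)\le\tfrac12\|x-\tilde x\|^2. \tag{6}$$

Define

$$p_k=-d_k,\qquad q_k=p_k-g_k,\qquad v_k=g_k-g_{k+1},\qquad z_k=p_k-v_k=g_{k+1}+q_k, \tag{7}$$

and let $\Delta_k=f(x_k)-f^*$ and $E_k=2\Delta_k-\|g_k\|^2$. The right inequality in (6), applied to $x_k-g_k$ and $x_k$, gives $E_k\ge0$. The left one gives

$$E_i-E_j\ge2g_j^\top\bigl[(x_i-g_i)-(x_j-g_j)\bigr]. \tag{8}$$

Note that $(x_k-g_k)-(x_{k+1}-g_{k+1})=z_k$. Using (8) for the pair $(k,k+1)$, and then adding it to (8) for $(k+1,k)$, we obtain

$$E_k-E_{k+1}\ge2g_{k+1}^\top z_k,\qquad v_k^\top z_k\ge0. \tag{9}$$

Adding (8) for the pairs $(k-1,k)$, $(k,k+1)$ and $(k+1,k-1)$ gives

$$v_{k-1}^\top z_{k-1}+v_k^\top z_k+v_{k-1}^\top z_k\ge0. \tag{10}$$

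The lemmas below examine one iteration $k$ with $g_k\ne0$. We write $g,p,q,v,z$ and $g',p',q'$ for the vectors $g_k,p_k,q_k,v_k,z_k$ and $g_{k+1},p_{k+1},q_{k+1}$, **all divided by $\|g_k\|$**. We also put $\beta=\beta_{k+1}$, $[t]_+=\max\{t,0\}$ and

$$\rho=\|p\|,\quad R=\rho^2,\quad \delta=2-R,\quad Q=\|q\|,\quad w=p^\top q,$$

$$r=\|g'\|,\quad \gamma=2g'^\top z,\quad s=v^\top z\ge0,\quad H=\|2g'+q\|.$$

Since $\|g\|=1$, $\beta=-g'^\top v$ and $q'=\beta p$, expansion of inner products yields

$$Q^2=2w-1+\delta,\qquad H^2=Q^2+2\gamma,\qquad \|z-v\|^2=R-4s, \tag{11}$$

$$\beta=q^\top v-s=w+\tfrac12\gamma-\|z\|^2-s,\qquad g^\top z=\tfrac12\gamma+s, \tag{12}$$

$$r^2=2\beta+1-\|v\|^2=\beta+\tfrac12\gamma+s+w-1+\delta, \tag{13}$$

$$\|p'\|^2-r^2=\beta\gamma-\delta\beta^2,\qquad p'^\top q'=\beta\bigl(\tfrac12\gamma+(1-\delta)\beta\bigr). \tag{14}$$

Because $s\ge0$, the vectors $v$, $z$ and $z-v$ have norm at most $\rho$. Moreover, $2g'+q-g=z-v$ and $\|2g'+q-p\|^2=1+4\beta$. Hence $\beta\ge-\frac14$, and the triangle inequality gives

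$$|H-\rho|\le\sqrt{1+4\beta}\le H+\rho,\qquad H\ge1-\rho,\qquad Q\ge|1-\rho|. \tag{15}$$

**Lemma 2.2** *At every iteration,*

$$|w|\le Q\le2,\qquad \delta\ge(w-1)^2,\qquad R\le2, \tag{16}$$

$$\beta\le2,\qquad \beta\le\rho Q,\qquad \beta\le\tfrac12(1+\sqrt2)Q, \tag{17}$$

$$\beta\le w+\tfrac12\gamma-\tfrac14[\gamma]_+^2\le w+\tfrac14,\qquad r^2\le1+Q^2. \tag{18}$$

*Proof* We prove $p_k^\top q_k\le\|g_k\|\|q_k\|$ by induction. It holds for $k=1$, since $q_1=0$. If it holds for $k$, then $w\le Q$, and (11) gives $\delta\ge(Q-1)^2\ge0$. Writing $p=2v+(z-v)$, we find

$$p'^\top q'=\beta g'^\top p+R\beta^2=\beta g'^\top(z-v)-\delta\beta^2\le|\beta|\rho r=\|q'\|\|g'\|.$$

This completes the induction.

We also have $w=g^\top q+Q^2\ge-Q$. Therefore $\delta-(w-1)^2=Q^2-w^2\ge0$. From $\rho^2+(Q-1)^2\le2$ we get $\rho+Q\le3$. Together with $Q\le1+\rho$, this gives $Q\le2$ and proves (16).

By (12),

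$$2\beta\le2q^\top v=w-q^\top(z-v)\le w+\rho Q=\tfrac12\bigl((\rho+Q)^2-1\bigr)\le4.$$

Since $w\le\rho Q$ and $w\le Q$, all of (17) follows.

The first part of (18) follows from (12) and $\|z\|\ge g^\top z\ge\gamma/2$. Finally, $2g'=(g-q)+(z-v)$, so $2r\le\|g-q\|+\|g+q\|\le2\sqrt{1+Q^2}$. ■

The next two lemmas describe the iteration that follows a large conjugate gradient parameter.

**Lemma 2.3** *If $\beta_{k+1}>\frac12$, then $p_{k+1}^\top q_{k+1}\le\frac75\|g_{k+1}\|^2$.*

*Proof* Let $\xi=w-1$ and $w'=p'^\top q'/r^2$. We eliminate $\gamma$ from (14) by (13), and use $s\ge0$ and $\delta\ge\xi^2$. This gives

$$w'\le\beta-\frac{\beta}{r^2}\bigl(\xi+(1+\beta)\xi^2\bigr)\le\beta+\frac{\beta}{4(1+\beta)r^2}.$$

Since $\|v\|^2\le2$, we have $r^2\ge\beta^2/2$ and, by (13), $2\beta-1\le r^2\le2\beta+1$.

If $\frac12<\beta\le1$, then $w'\le\beta+1/(2\beta(1+\beta))$. This bound is convex in $\beta$, with endpoint values $\frac76$ and $\frac54$.

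If $1\le\beta\le\frac54$, then $r^2\ge\beta$, so $w'\le\frac54+\frac18$.

If $\beta\ge\frac54$, then $\xi\ge\beta-\frac54\ge0$ by (18), and $r^2\le3\beta$. Hence

$$w'\le\tfrac54+\xi-\tfrac13\bigl(\xi+\tfrac94\xi^2\bigr)\le\tfrac54+\tfrac4{27}<\tfrac75.\qquad ■$$

**Lemma 2.4** *Suppose that $\beta_k>\frac12$. Then $w\le\frac75$ and $\beta\le\frac{33}{20}$. If also $\gamma\ge0$, then at least one of the following inequalities holds:*

$$2\gamma\le6w+3+\delta-8\beta, \tag{19}$$

$$\delta\ge\tfrac54\beta+\tfrac58\gamma-\tfrac85. \tag{20}$$

*Proof* The first assertion follows from Lemma 2.3 and (18).

Let $t=\beta_k\in(\frac12,2]$. Let $\bar g,\bar v,\bar z$ be $g_{k-1},v_{k-1},z_{k-1}$ divided by $\|g_k\|$, and let $\bar s=\bar v^\top\bar z$. Then $q=t(\bar v+\bar z)$ and $g^\top\bar v=-t\|\bar g\|^2$. By (16) at iteration $k-1$, we have $Q^2\le2t^2\|\bar g\|^2$. The vector $u=q-2t\bar v=t(\bar z-\bar v)$ therefore satisfies

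$$\|u\|^2=Q^2-4t^2\bar s,\qquad g^\top u\ge g^\top q+Q^2=w.$$

Put $\omega=g-z$ and $\nu=1+w-\beta-\gamma/2$. By (12),

$$\|\omega\|^2=\nu-3s,\qquad g^\top\omega\le1-\gamma/2,\qquad q^\top z=w-\beta-s.$$

It follows that $2t\bar v^\top z=q^\top z-u^\top z\le u^\top\omega-\beta-s$. Inserting this into (10), we obtain

$$\beta\le2t\bar s+(2t-1)s+u^\top\omega.$$

Multiply by $2t$ and use $2tu^\top\omega=\|u\|^2+t^2\|\omega\|^2-\|u-t\omega\|^2$. The terms in $\bar s$ cancel, leaving

$$2t\beta\le Q^2+\nu t^2+t(t-2)s-\|u-t\omega\|^2.$$

Now $t\le2$, and $\|u-t\omega\|\ge g^\top(u-t\omega)\ge w-t(1-\gamma/2)$. Thus $\varphi(t)\le Q^2$, where

$$\varphi(\tau)=2\beta\tau-\nu\tau^2+\bigl[w-\tau(1-\gamma/2)\bigr]_+^2.$$

For $\gamma\ge0$, relation (18) gives $\nu\ge(1-\gamma/2)^2$, so $\varphi$ is concave. Hence $\varphi(2)\le Q^2$ or $\varphi(\frac12)\le Q^2$.

In the first case, $4\beta-4\nu\le2w-1+\delta$, which is (19). In the second case, the inequality $[y]_+^2\ge2y-1$ gives $\delta\ge\frac54\beta+\frac58\gamma-\frac14w-\frac54$. Since $w\le\frac75$, this implies (20). ■

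We now introduce

$$V_k=2E_k+\tfrac32\|q_k\|^2+4\bigl[\|p_k\|^2-\|g_k\|^2\bigr]_+ .$$

Call the index $k$ *long* if $\|p_k\|>\|g_k\|$, and *short* otherwise. By (9) and (14), the ratio $(V_k-V_{k+1})/\|g_k\|^2$ is at least

$$\Lambda_0=H^2+\tfrac12Q^2+4[R-1]_+-\tfrac32R\beta^2 \tag{21}$$

if $k+1$ is short, and at least

$$\Lambda_1=\tfrac32Q^2+4[R-1]_++(2-4\beta)\gamma+\bigl(8-\tfrac{11}2R\bigr)\beta^2 \tag{22}$$

if $k+1$ is long. In the latter case $\beta\gamma>0$, by (14). **Whenever we estimate $\Lambda_1$, we may and do assume $\beta\gamma>0$.**

We record some lower bounds. By (11) and (18), $H^2+Q^2\ge4\beta+2(1-R)$. Therefore

$$\Lambda_0\ge2\beta+3[R-1]_+-\tfrac32R\beta^2\ge R\beta\bigl(2-\tfrac32\beta\bigr)\qquad\text{for }0\le\beta\le\tfrac32. \tag{23}$$

Let $\kappa=\frac{11}2\beta^2-\frac52$. By (11) and $[R-1]_+\ge1-\delta$,

$$\Lambda_1\ge3w+\tfrac52-3\beta^2-(4\beta-2)\gamma+\kappa\delta. \tag{24}$$

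If $\beta>0$, then $\gamma>0$, and we may bound $w$ from below by (18):

$$\Lambda_1\ge\tfrac52+3\beta-3\beta^2-\bigl(4\beta-\tfrac12\bigr)\gamma+\tfrac34\gamma^2+\kappa\delta. \tag{25}$$

Minimizing over $\gamma$ gives

$$\Lambda_1\ge\psi(\beta)+\kappa\delta,\qquad \psi(\beta)=\tfrac{29}{12}+\tfrac{13}3\beta-\tfrac{25}3\beta^2. \tag{26}$$

**Lemma 2.5** (i) *If $\beta_{k+1}\le\frac12$, then $V_k-V_{k+1}\ge c\|q_{k+1}\|^2$, where $c=4$ if $k+1$ is long, $c=\frac52$ if $k+1$ is short and $\beta_{k+1}>0$, and $c=0$ otherwise.*

(ii) *If $\beta_{k+1}>\frac12$ and $k$ is short, then $V_k-V_{k+1}\ge0$ and $\|q_{k+1}\|\le\|q_k\|$.*

(iii) *If $\beta_{k+1}>\frac12$ and $k$ is long, then $V_k-V_{k+1}\ge-\frac{205}{52}\|q_k\|^2$ and $\|q_{k+1}\|^2\le3\|q_k\|^2$.*

*Proof* Recall that $\|q'\|^2=R\beta^2$.

(i) Let $0<\beta\le\frac12$. By (23), $\Lambda_0\ge\frac52R\beta^2$. In (22), we use $(2-4\beta)\gamma\ge0$, $4\ge16\beta^2$ and $Q^2\ge\beta^2/R\ge(2-R)\beta^2$. This gives

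$$\Lambda_1\ge\bigl(11-7R+16[R-1]_+\bigr)\beta^2\ge4R\beta^2.$$

Now let $-\frac14\le\beta\le0$. By (15), $H\ge\rho-\sqrt{1+4\beta}\ge\rho-1+2|\beta|$. Adding $H\ge1-\rho$ gives $H\ge|\beta|$, and adding $Q\ge1-\rho$ gives $H+Q\ge2|\beta|$. Thus $H^2+\frac12Q^2\ge\frac32\beta^2$, and $\Lambda_0\ge0$. For $\Lambda_1$ we have $\gamma<0$, so

$$\tfrac32Q^2+(2-4\beta)\gamma\ge\tfrac32Q^2+3\gamma=\tfrac32H^2\ge\tfrac32\beta^2.$$

Since $4\ge64\beta^2$, it follows that

$$\Lambda_1\ge\bigl(\tfrac{19}2-\tfrac{11}2R+64[R-1]_+\bigr)\beta^2\ge4R\beta^2.$$

(ii) Here $\rho\le1$. By (15) and (17), $Q\ge\beta$ and $H\ge\sqrt{1+4\beta}-1\ge\beta$. Hence $\|q'\|\le Q$ and $\Lambda_0\ge0$. Also $\gamma\le2\|z\|\le2$, so

$$\Lambda_1\ge\tfrac32\beta^2+2(2-4\beta)+\tfrac52\beta^2=4(1-\beta)^2. \tag{27}$$

(iii) Here $0\le\delta<1$. By (17), $\beta^2\le\frac14(3+2\sqrt2)Q^2\le\frac32Q^2$. This gives $\|q'\|^2\le3Q^2$ and

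$$\Lambda_0\ge\tfrac12Q^2-3\beta^2\ge-3.88\,Q^2\ge-\tfrac{205}{52}Q^2.$$

To estimate $\Lambda_1$, we distinguish three ranges of $\beta$.

The functions $\psi$ and $\psi+\kappa$ are concave in $\beta$. Their values at $\frac12$ are $2.5$ and $1.375$, and their values at $\frac45$ are $0.55$ and $1.57$. Hence (26) gives

$$\Lambda_1\ge0.55\qquad\text{if }R>1\text{ and }\tfrac12<\beta\le\tfrac45. \tag{28}$$

If $\frac45\le\beta\le1$, then $\kappa>0$ and $\Lambda_1\ge\psi(\beta)\ge-\frac{19}{12}\beta^2\ge-\frac{19}8Q^2$.

Finally, let $\beta\ge1$. Since $\frac12\gamma-\frac14\gamma^2\le\frac9{16}-\frac14\gamma$, relations (16) and (18) give $\gamma\le4Q+\frac94-4\beta$. Therefore

$$\begin{aligned}
-\Lambda_1&=(4\beta-2)\gamma+3\beta^2-4-\tfrac32Q^2-\bigl(\tfrac{11}2\beta^2-4\bigr)\delta\\
&\le-13\beta^2+(16Q+17)\beta-8Q-\tfrac{17}2-\tfrac32Q^2\\
&\le\tfrac1{52}\bigl(178Q^2+128Q-153\bigr)\le\tfrac{205}{52}Q^2.
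\end{aligned}$$

The second inequality comes from maximizing over $\beta$. The last holds because $27Q^2-128Q+153$ has negative discriminant. ■

Part (iii) allows $V_k$ to increase. If $\beta_k\le\frac12$, the increase is covered by the preceding decrease from part (i), since $\frac{205}{52}<4$. The next lemma excludes an increase when $\beta_k>\frac12$.

**Lemma 2.6** *If $\beta_k>\frac12$ and $\beta_{k+1}>\frac12$, then $V_k-V_{k+1}\ge\frac1{200}\|q_{k+1}\|^2$.*

*Proof* By Lemma 2.4, $w\le\frac75$ and $\beta\le\frac{33}{20}$. Thus $R\beta^2/200<0.03$.

Consider $\Lambda_0$ first. If $\beta\le\frac{13}{10}$, then (23) gives $\Lambda_0\ge R\beta^2/26$. Let $\beta\ge\frac{13}{10}$. By (18), $\beta-w\le\frac14\gamma+\frac1{16}$. Since $\frac32\beta^2>\frac52$ and $\delta\ge0$, we get

$$\begin{aligned}
\Lambda_0&\ge3w+\tfrac52-3\beta^2+2\gamma+\bigl(\tfrac32\beta^2-\tfrac52\bigr)\delta\\
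&\ge8\beta-5w+2-3\beta^2\ge(\beta-1)(5-3\beta)\ge0.0325.
\end{aligned}$$

Now consider $\Lambda_1$. If $\beta\le\frac45$, then (27) and (28) give $\Lambda_1\ge0.16$. Otherwise, write $\beta=1+b$ and $w=1+\xi$, so that $-0.2\le b\le0.65$ and $\xi\le0.4$. Since $\gamma>0$, one of (19) and (20) holds.

Suppose that (19) holds. Substituting it into (24), we obtain

$$\Lambda_1\ge13b^2-(3+12b)\xi+1.5+(2+9b+5.5b^2)\delta.$$

The coefficient of $\delta$ is positive, so (16) lets us replace $\delta$ by $\xi^2$. The resulting expression is convex in $\xi$. Its derivative at $\xi=0.4$ equals $4.4b^2-4.8b-1.4$, which is negative on $[-0.2,0.65]$. Its minimum over $\xi\le0.4$ is therefore attained at $\xi=0.4$, and

$$\Lambda_1\ge13.88b^2-3.36b+0.62>0.4.$$

Suppose that (20) holds. Since $\kappa\ge3+11b>0$ and $\delta\ge0$, we have

$$\kappa\delta\ge(3+11b)(1.25b+0.625\gamma-0.35).$$

Substituting this into (25) and minimizing over $\gamma$, we obtain

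$$\begin{aligned}
\Lambda_1&\ge1.45-3.1b+10.75b^2-(1.625-2.875b)\gamma+0.75\gamma^2\\
&\ge1.45-3.1b+10.75b^2-\tfrac13(1.625-2.875b)^2\\
&=\tfrac1{960}\bigl(547+14b+7675b^2\bigr)>0.5.
\end{aligned}$$

In every case the relevant $\Lambda_i$ is at least $R\beta^2/200$. ■

**Lemma 2.7** *There is a sequence $\{U_k\}$ such that, for all $k\ge1$,*

$$U_k-U_{k+1}\ge\|g_k\|^2,\qquad 2\Delta_k\le U_k\le21000\,\Delta_k,\qquad U_1\le1602\,\Delta_1. \tag{29}$$

*Proof* Let $X_k=\|q_k\|$, and define $\tilde V_k=V_k+\theta_kX_k^2$, where

$$\theta_k=\begin{cases}0,&\text{if }\beta_k>\frac12,\\ 3.97,&\text{if }\beta_k\le\frac12\text{ and }k\text{ is long},\\ \frac1{200},&\text{if }\beta_k\le\frac12\text{ and }k\text{ is short}.\end{cases}$$

We claim that

$$\tilde V_k-\tilde V_{k+1}\ge\begin{cases}X_{k+1}^2/200,&\text{if }\beta_{k+1}>0,\\ -X_{k+1}^2/200,&\text{if }\beta_{k+1}\le0.\end{cases} \tag{30}$$

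If $\beta_{k+1}\le\frac12$, this follows from Lemma 2.5(i). If $\beta_{k+1}>\frac12\ge\beta_k$, it follows from Lemma 2.5(ii) and (iii), because $3.97-\frac{205}{52}>\frac3{200}$. The remaining case is Lemma 2.6.

By (18), we always have $\|g_{k+1}\|^2\le\|g_k\|^2+X_k^2$. If $\beta\le0$, then (13) gives $1-r^2\ge2|\beta|\ge4R\beta^2$, that is, $\|g_k\|^2-\|g_{k+1}\|^2\ge4X_{k+1}^2$. Together with (30), these facts show that

$$W_k=400\tilde V_k+\|g_k\|^2+X_k^2\qquad\text{satisfies}\qquad W_k-W_{k+1}\ge X_{k+1}^2.$$

The right inequality in (6) gives

$$2(\Delta_k-\Delta_{k+1})\ge2g_k^\top p_k-\|p_k\|^2=\|g_k\|^2-X_k^2.$$

Hence $U_k=W_k+2\Delta_k+X_k^2$ satisfies the first inequality in (29). This inequality is trivial when $g_k=0$.

Since $W_k\ge0$, we have $U_k\ge2\Delta_k$. The bound $U_k\le21000\Delta_k$ follows from $X_k^2\le4\|g_k\|^2$, $\|p_k\|^2\le2\|g_k\|^2$ and $\|g_k\|^2\le2\Delta_k$. Finally, $q_1=0$ gives $U_1=1602\Delta_1-799\|g_1\|^2$. ■

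We now return to general $\eta$ and $L$.

**Theorem 2.8** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by (3)–(4) with $0<\eta\le1/L$.*

(i) *We have $\|d_k\|\le\sqrt2\|g_k\|$ for all $k$, and*

$$\sum_{k\ge1}\|g_k\|^2\le\frac{1602}{\eta}\bigl(f(x_1)-f^*\bigr).$$

*In particular, (5) holds. Moreover, $f(x_k)\to f^*$.*

(ii) *If $\{x:f(x)\le f(x_1)\}$ has finite diameter $D$, then $f(x_k)-f^*\le CD^2/(\eta k)$ for all $k$, where $C$ is an absolute constant.*

(iii) *If $f$ is $\sigma$-strongly convex, then*

$$f(x_k)-f^*\le801\Bigl(1-\frac{\sigma\eta}{10500}\Bigr)^{k-1}\bigl(f(x_1)-f^*\bigr).$$

*Proof* Replacing $f$ by $\eta f$, it suffices to treat $\eta=L=1$.

(i) The bound on $d_k$ is contained in (16). Summing (29) gives $S:=\sum_k\|g_k\|^2\le1602\Delta_1$. It follows that $\|x_k-x_1\|\le\sqrt{2kS}$ and $\liminf_k\sqrt k\|g_k\|=0$. For every $x$, convexity gives

$$f(x_k)-f(x)\le\|g_k\|\bigl(\|x_1-x\|+\sqrt{2kS}\bigr).$$

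Thus $\liminf_k\Delta_k=0$. By (29), the nonincreasing sequence $U_k$ tends to zero, and so does $\Delta_k$.

(ii) Let $x^*$ be a minimizer. By (29), $\Delta_k\le801\Delta_1$. By convexity, the point $x^*+(x_k-x^*)/801$ then lies in the initial level set. Hence $\|x_k-x^*\|\le801D$ and $\Delta_k\le801D\|g_k\|$. With $M=21000\cdot801D$, relation (29) gives

$$0\le U_{k+1}\le U_k-U_k^2/M^2.$$

Therefore $U_1\le M^2$, and $1/U_{k+1}\ge1/U_k+1/M^2$ as long as $U_{k+1}>0$. It follows that $2\Delta_k\le U_k\le M^2/k$.

(iii) Strong convexity gives $\|g_k\|^2\ge2\sigma\Delta_k\ge\sigma U_k/10500$. The assertion follows from (29). ■

## 3. A counter-example for every stepsize above $1/L$

The example has two stages. In the first, each iterate lands much closer to the minimizer than its predecessor, while the ratio $\rho_k=\|p_k\|/\|g_k\|$ slowly increases. In the second, the ratio is so large that the following lemma forces divergence. We keep the notation $p_k=-d_k$.

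**Lemma 3.1** *Let $f$ be differentiable and $\sigma$-strongly convex, with $0<\sigma\le1$, and let $\eta=1$. If $g_k\ne0$ and $\rho_k\ge5/\sigma$, then $\|g_{k+1}\|\ge4\|g_k\|$ and $\rho_{k+1}\ge2\rho_k$.*

*Proof* Let $r=\|g_{k+1}\|/\|g_k\|$. Since $\|g_{k+1}-g_k\|\ge\sigma\|p_k\|$, we have $r\ge\sigma\rho_k-1\ge4$. By (4), $\beta_{k+1}\ge r(r-1)\ge3r$. Hence $\rho_{k+1}\ge\beta_{k+1}\rho_k/r-1\ge3\rho_k-1\ge2\rho_k$. ■

**Theorem 3.2** *Let $n\ge2$, $L>0$ and $\eta>1/L$. There exist a $C^\infty$ strongly convex function on $R^n$ satisfying (2) and a nonempty open set of starting points from which the method (3)–(4) gives $\|g_k\|\to\infty$.*

*Proof* Let $h=\eta L>1$. It suffices to find an example for unit stepsizes with $\sigma I\preceq\nabla^2f\preceq hI$ for some $\sigma>0$, since $f/\eta$ then has the required properties. We first take $n=2$. Fix $a$ with $\max\{\frac12,1/h\}<a<1$.

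*Step 1: a limiting recursion.* We choose unit vectors $e_k$ and define

$$\bar p_1=e_1,\qquad \bar p_{k+1}=e_{k+1}-(e_{k+1}^\top e_k)\bar p_k. \tag{31}$$

Write $\bar p_k=a_ke_k+b_kn_k$, where $n_k$ is a unit vector orthogonal to $e_k$. Initially $a_1=1$ and $b_1=0$. Given $a_k\ge a$ and $b_k\ge0$, let $t$ be the positive root of

$$(1-a)t^2+b_kt=a_k+a-1,$$

and set

$$e_{k+1}=\frac{e_k-tn_k}{\sqrt{1+t^2}},\qquad n_{k+1}=-\frac{te_k+n_k}{\sqrt{1+t^2}}.$$

Then (31) gives

$$a_{k+1}=1-\frac{a_k-b_kt}{1+t^2}=a,\qquad b_{k+1}=\frac{a_kt+b_k}{1+t^2}=b_k+(1-a)t.$$

In particular, $tb_{k+1}=a_k+a-1\ge2a-1$. Consequently,

$$b_{k+1}^2-b_k^2\ge b_{k+1}(b_{k+1}-b_k)\ge(1-a)(2a-1)>0.$$

We may therefore fix $N\ge2$ with $\|\bar p_N\|>5$.

*Step 2: the first $N$ iterates.* For small $\varepsilon>0$, prescribe $g_k=\varepsilon^ke_k$ for $1\le k\le N$. Define $p_1=g_1$ and $p_{k+1}=g_{k+1}+\beta_{k+1}p_k$, with $\beta_{k+1}$ given by (4). Thus $\beta_{k+1}=\varepsilon(\varepsilon-e_{k+1}^\top e_k)$. By (31), $\varepsilon^{-k}p_k\to\bar p_k$ as $\varepsilon\to0$.

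Set $x_N=g_N$, and $x_k=x_{k+1}+p_k$ for $k<N$. Then $\varepsilon^{-k}x_k\to\bar p_k$ for $k<N$.

Fix $0<\lambda<h-1/a$. Let $A_N=I$, and for $k<N$ let $A_k$ be the BFGS update of $\lambda I$,

$$A_k=\frac{g_kg_k^\top}{g_k^\top x_k}+\lambda\Bigl(I-\frac{x_kx_k^\top}{\|x_k\|^2}\Bigr).$$

Then $A_kx_k=g_k$ for all $k\le N$. For $k<N$, the matrix $A_k$ tends to

$$\frac{e_ke_k^\top}{a_k}+\lambda\Bigl(I-\frac{\bar p_k\bar p_k^\top}{\|\bar p_k\|^2}\Bigr).$$

This limit is positive definite, because $e_k^\top\bar p_k=a_k>0$. Its norm is at most $1/a+\lambda<h$. Hence there is $\sigma\in(0,1)$, independent of $\varepsilon$, such that

$$2\sigma I\preceq A_k\preceq(h-\sigma)I,\qquad1\le k\le N, \tag{32}$$

for all small $\varepsilon$.

*Step 3: the objective function.* We join these quadratics by a logarithmic cut-off. Fix nonnegative $C^\infty$ functions $\chi_1,\dots,\chi_N$ on $R$ that sum to one, with $\chi_k=1$ on $[k-\frac14,k+\frac14]$. We also require $\chi_1=1$ on $(-\infty,1]$ and $\chi_N=1$ on $[N,\infty)$. Define $f(0)=0$ and

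$$f(x)=\frac12\sum_{k=1}^N\chi_k(\ell(x))\,x^\top A_kx,\qquad \ell(x)=\frac{\log\|x\|}{\log\varepsilon}.$$

On the ball $\|x\|\le\varepsilon^{N-1/4}$, we have $f(x)=\frac12\|x\|^2$. In particular, $f$ is $C^\infty$.

The first two derivatives of $\ell$ have norms $1/(\|x\|\,|\log\varepsilon|)$ and $1/(\|x\|^2|\log\varepsilon|)$. It follows that, uniformly in $x\ne0$,

$$\nabla^2f(x)=\sum_{k=1}^N\chi_k(\ell(x))A_k+O\bigl(1/|\log\varepsilon|\bigr).$$

By (32), $\sigma I\preceq\nabla^2f\preceq hI$ for small $\varepsilon$.

Moreover, $\ell(x_k)\to k$ as $\varepsilon\to0$. Thus, for small $\varepsilon$, the function $f$ equals $\frac12x^\top A_kx$ near $x_k$, and $\nabla f(x_k)=g_k$. The PRP method started at $x_1$ therefore generates the prescribed $x_k$ and $p_k$ for $k\le N$, with $\rho_N>5$.

*Step 4: divergence.* Fix an integer $J$ with $2^J\sigma\ge1$. Continue the method from $(x_N,p_N)$ for $J$ steps on the function $\frac12\|x\|^2$. By Lemma 3.1, applied with strong convexity constant 1, the gradients remain nonzero and

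$$\rho_{N+J}>5\cdot2^J\ge5/\sigma.$$

This recursion is positively homogeneous in $(x_N,p_N)$, and it is continuous where the gradients are nonzero. Since $\varepsilon^{-N}(x_N,p_N)\to(e_N,\bar p_N)$, the $J$ new iterates have norm $O(\varepsilon^N)$. For small $\varepsilon$, they lie inside the ball $\|x\|<\varepsilon^{N-1/4}$, and so they are also the iterates for $f$.

Fix such an $\varepsilon$. Lemma 3.1 now applies to $f$ at every $k\ge N+J$, and gives $\|g_k\|\to\infty$.

For $n>2$, add to $f$ half the sum of the squares of the remaining coordinates, and start these coordinates at zero. In every dimension, the conditions $g_1,\dots,g_{N+J}\ne0$ and $\rho_{N+J}>5/\sigma$ persist under small changes of $x_1$. By Lemma 3.1, so does the divergence. ■

## 4. Discussion

Theorems 2.8 and 3.2 show that, for $n\ge2$, the PRP method with constant stepsize $\eta$ satisfies (5) for all functions in Assumption 2.1 and all starting points if and only if $\eta\le1/L$. The threshold is unchanged if the class is restricted to $C^\infty$ strongly convex functions with no bound on the condition number. It is four times the nonconvex threshold of [1], and half the threshold $2/L$ of the steepest descent method.

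The two sides of the threshold can be seen in the ratio $\|d_k\|/\|g_k\|$. For $\eta\le1/L$, it never exceeds $\sqrt2$. For $\eta>1/L$, a step can land almost at the minimizer even when $-g_k^\top d_k<\|g_k\|^2$, and repeating such steps makes the ratio arbitrarily large. The heavy-ball method can also fail on strongly convex functions [5,7], but those examples are cycles with a fixed momentum parameter. The failure in Section 3 comes from the feedback in formula (4).

The constants in Theorem 2.8 have not been optimized, and the theorem does not assert that $f(x_k)$ decreases at every step. Since the function in Theorem 3.2 is not quadratic, there is no conflict with the experiment in [1]. We have not determined the thresholds for convex quadratics, for $n=1$, or for strongly convex functions with a prescribed condition number.
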